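\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\cone}{cone}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Direct Stability Proof for Receding Horizon Games\\
in Demand-Side Management with Symmetric Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hall, Belgioioso, Liao-McPherson, and D\"orfler state that their receding horizon game for demand-side management is recursively feasible and practically stable when prices are symmetric, parameters are constant, and the horizon is long enough. Their argument relies on the general stability theory of economic model predictive control. This paper gives a direct proof under the same assumptions, for every initial state that can be driven to the steady state. The only imported results are the Lagrange multiplier rule and Hoffman's error bound. The central step is a maximum principle for the shadow prices of stored energy. It requires neither controllability nor an interior steady state, and it leads to explicit comparison functions.
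\end{abstract}

\section{Introduction}
In demand-side management (DSM), prosumers relieve the grid by storing energy and rescheduling consumption. Hall et al.~\cite{hall2022} coordinate them through a receding horizon game (RHG): a finite-horizon equilibrium is recomputed at every step, and only its first move is played. Their Theorem~1 asserts that, for symmetric prices and constant parameters, the closed loop respects all constraints and approaches the steady-state equilibrium, up to an error that vanishes as the horizon grows.

The proof in \cite{hall2022} rewrites the game as an economic model predictive control (MPC) problem and invokes \cite[Thm.~4.1, Lem.~4.1]{faulwasser2018}, which contain the closed-loop analysis. Their hypotheses are checked with further results on dissipativity \cite{damm2014}, infinite-horizon MPC \cite{meadows1993}, and parametric quadratic programming \cite{tondel2003}. This route also leaves a gap. It uses controllability of the linear dynamics, which supplies admissible corrections near an \emph{interior} steady state. In this model the steady state is never interior, and such corrections need not exist (Section~\ref{sec:example}).

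We work with the storage structure instead. Under the assumptions of \cite{hall2022}, the paper makes three contributions:
\begin{enumerate}
\item[(i)] Recursive feasibility follows in one line, for every horizon, because the steady-state input keeps the state in its box.
\item[(ii)] Practical stability follows from two horizon-independent bounds on a single value function. Both are proved here, and none of the five results above is used.
\item[(iii)] The proof covers boundary steady states, including those at which some moves cannot be undone, and gives a decay estimate that is uniform in the horizon.
\end{enumerate}
Our appendix is longer than that of \cite{hall2022} because it contains the closed-loop analysis. The simplification concerns the complete argument, with the imported theory counted.

Several ingredients come from earlier work. Rotating the cost by a steady-state multiplier is due to \cite{diehl2011}, and the associated linear end term is studied in \cite{zanon2018}. Lengthening a plan where it passes near the steady state is the idea of \cite{gruene2013,gruene2014,faulwasser2018}, the closest predecessors of our proof. We also use exact penalties \cite{han1979}, the usual level-set argument for discrete maximum principles, and the exchange property of laminar convex functions \cite[\S 6.3]{murota2003}, which we reprove in the form needed. Open-loop turnpikes at boundary steady states are treated in \cite{li2023}. Later stability results for RHGs concern terminal ingredients \cite{patra2026}, added filters \cite{tatarenko2026}, or unconstrained linear-quadratic games \cite{salizzoni2026}. We know of no other proof of the theorem of \cite{hall2022}.

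\textit{Notation}: Vector inequalities are entrywise, $\mathbf e_i$ is the $i$th unit vector, and $y(S)=\sum_{i\in S}y_i$. The letter $c$ denotes positive constants that may change from line to line. They depend only on the model data, never on the horizon, the time, or the state. Numbered constants are fixed. We use two classical facts.
\begin{enumerate}
\item[(L)] \cite[Thm.~28.2]{rockafellar1970} If $z^*$ minimizes a finite convex function $J$ over a polyhedron $Z$ subject to $Cz=b$, then it minimizes $J(z)+p^\top(Cz-b)$ over $Z$ for some $p$. The same holds for $Cz\le b$, with $p\ge0$ and $p^\top(Cz^*-b)=0$.
\item[(H)] \cite{hoffman1952} If $\{y\mid Cy\le b\}$ is nonempty, its distance from any $z$ is at most $c_C\|\max(Cz-b,0)\|$, where $c_C$ depends only on $C$.
\end{enumerate}

\section{Modelling}
We recall the model of \cite{hall2022}. Prosumer $v\in\{1,\dots,M\}$ has state $x^v=(\zeta^v,q^v)$, its energy shift and battery charge, and input $u^v=(e^v,s^v)$, its consumption and charging. With $\alpha^v,\beta^v\in[0,1]$, the dynamics are
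\begin{equation}\label{eq:dyn}
\zeta^v_{t+1}=\zeta^v_t+e^v_t-e^{v,\mathrm{ref}},\quad
q^v_{t+1}=\alpha^vq^v_t+\beta^vs^v_t .
\end{equation}
Given the generation $g^v$ and the passive load $L^{\mc P}$, the individual and total loads are $l^v=e^v+s^v-g^v$ and $L=L^{\mc P}+\sum_vl^v$.

The box $\mc X$ confines each $\zeta^v$ to a compact interval and each $q^v$ to $[0,\bar q^v]$. The polytope $U$ confines each of $e^v$, $\beta^vs^v$, $l^v$, and $L$ to a compact interval, with $l^v\ge0$ and $L>0$. A trajectory is \emph{admissible} if its states lie in $\mc X$ and its inputs in $U$. At each step, prosumer $v$ pays
\[
\ell^v=(\rho_1^vL+\rho_2^v)\,l^v+\gamma_1^v(\zeta^v)^2+\gamma_2^v(q^v)^2,
\quad \gamma_1^v,\gamma_2^v>0 .
\]

\section{Game-theoretic MPC}
In the game with horizon $N$, each prosumer minimizes the sum of its stage costs over $k=0,\dots,N-1$. The joint feasible set $\mc Z$ consists of the admissible $N$-step trajectories from the current state. A variational generalized Nash equilibrium (v-GNE) is a $z\in\mc Z$ with $\mathrm F(z)^\top(z'-z)\ge0$ for all $z'\in\mc Z$. Here $\mathrm F$ stacks the gradients of the prosumers' costs with respect to their own variables.

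The closed loop $(x_t,u_t)$ applies the first input of any v-GNE at $x_t$. The \emph{steady-state game} has costs $\ell^v$, and its joint feasible set consists of the equilibria of \eqref{eq:dyn} in $\mc X\times U$.

\section{Closed-loop Stability}
The hypotheses are those of \cite[Thm.~1]{hall2022}, whose statement presupposes a steady state.

\begin{assumption}\label{ass}
All parameters are constant, the steady-state game is feasible, and $\rho_1^v=\rho_1>0$, $\rho_2^v=\rho_2\ge0$ for all $v$.
\end{assumption}

We first put the game in a normal form, using the potential structure observed in \cite{hall2022}. Let $m=2M$. A \emph{group} is a subset of $\{1,\dots,m\}$ that consists of one index, of the two indices of one prosumer, or of all indices.

\begin{prop}\label{prop:form}
Under Assumption~\ref{ass}, the steady-state game has a unique v-GNE $(\bar x,\bar u)$. After moving it to the origin and rescaling the state coordinates, the following hold.
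\begin{enumerate}
\item[(i)] The dynamics are $x^+=Ax+Bu$, where $A$ is diagonal with entries $a_i\in[0,1]$ and $B$ is diagonal with entries in $\{0,1\}$. Both $\mc X=\prod_i\mc X_i$ and $U$ contain $0$.
\item[(ii)] The v-GNEs with horizon $n$ are the admissible trajectories that attain
\begin{equation}\label{eq:V}
V_n(x_0)=\min\ \lambda^\top x_n+\sum_{k=0}^{n-1}\big(f(x_k)+h(u_k)\big).
\end{equation}
Here $\lambda$ is a fixed vector, $h\ge h(0)=0$ on $U$, and $f(x)=\sum_if_i(x_i)$. Each $f_i$ is a strictly convex quadratic with $f_i(0)=0$ and $f_i(y)\ge\mu y^2$ on $\mc X_i$, where $\mu>0$.
\item[(iii)] The set $U$ is defined by interval constraints on the group sums $u(S)$, and $h$ is a sum of convex quadratics, each depending on one group sum.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:form}.\end{proof}

In these coordinates, call $i$ \emph{lossless} if $a_i=1$ and \emph{leaky} otherwise. Let $\Pi$ be the projection that sets the leaky coordinates to zero, and let $a<1$ be the largest leaky $a_i$ (or $0$ if there is none). To keep track of moves that cannot be undone, define
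\[
\mc D_0=BU-(I-A)\mc X,\quad \mc D=\cone\mc D_0=\{y\mid Ey\ge0\}.
\]
Since $\mc D_0$ is a polytope containing $0$, such a matrix $E$ exists, and all sufficiently short vectors of $\mc D$ lie in $\mc D_0$. Every admissible step satisfies
\begin{equation}\label{eq:mono}
A(x^+-x)=Bu-(I-A)x^+\in\mc D .
\end{equation}
Thus $EAx$ never decreases. Moreover, $-x_i\mathbf e_i\in\mc D$ for $x\in\mc X$ and leaky $i$, so that
\begin{equation}\label{eq:proj}
0\le E(\Pi-A)x\le-(1-a)^{-1}E(I-A)x .
\end{equation}
The \emph{cost floor} at $x\in\mc X$ is
\begin{equation}\label{eq:Phi}
\Phi(x)=\min\{f(\xi)\mid\xi\in\Pi\mc X,\ E\xi\ge EAx\}.
\end{equation}
It is convex, and $0\le\Phi\le f$ because $\xi=\Pi x$ is feasible by \eqref{eq:proj}. By \eqref{eq:mono}, $\Phi$ never decreases along admissible trajectories. Hence
\begin{equation}\label{eq:lower}
V_n\ge n\Phi-c\quad\text{on }\mc X .
\end{equation}

Let $\mc R$ be the set of states from which some admissible trajectory converges to $\bar x$. It contains $\bar x$.

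\begin{prop}\label{prop:bounds}
Under Assumption~\ref{ass}, there are $c,r>0$ such that, in the coordinates above and for all $n\ge1$:
\begin{enumerate}
\item[(i)] $V_n\le c$ on $\mc R$;
\item[(ii)] $G_n:=V_n-(n-1)\Phi$ is $c$-Lipschitz on the set $\mc B:=\{x\in\mc X\mid\|x\|\le r\}$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:bounds}.\end{proof}

These two bounds yield the theorem of \cite{hall2022}, which we state in the original coordinates.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold. For all $N\ge1$ and $x_0\in\mc X$, the closed loop is defined for all $t\geq0$, with $x_t\in\mc X$ and $u_t\in U$. Moreover, there are $\bar N$ and $c$ such that, for all $N\ge\bar N$, $x_0\in\mc R$, and $t\ge0$,
\begin{equation}\label{eq:main}
\|x_t-\bar x\|\le\eta(\|x_0-\bar x\|,t)+\gamma(N),
\end{equation}
where $\eta(y,t)=c\sqrt{y/(1+yt)}$ is of class $\mc{KL}$ and $\gamma(N)=c(1+N)^{-1/16}$.
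\end{theorem}
\begin{proof}See Appendix~\ref{app:thm}.\end{proof}

The proof shows that $V_N$ decreases outside a small ball. Inside the ball, the cost floor may creep upwards. Its increments are at most $c/N$ times those of the bounded monotone vector $EAx_t$, so they add up to at most $c/N$.

\begin{remark}
The inequality printed in \cite{hall2022} has $x_t$ in place of $x_0$ inside $\eta$, which we read as a misprint. That version also follows. For $\Delta>\operatorname{diam}\mc X$, the number $\|x_t-\bar x\|-\gamma(N)$ is at most both $\|x_t-\bar x\|$ and $\eta(\Delta,t)$. It is therefore at most their geometric mean, a $\mc{KL}$ function of $(\|x_t-\bar x\|,t)$.
\end{remark}

\section{Boundary Example}\label{sec:example}
The pair $(\bar x,\bar u)$ is never interior to $\mc X\times U$. Otherwise one could lower some $q^v$, together with the charging that offsets its leakage, and so reduce the potential \eqref{eq:pot} below, which $(\bar x,\bar u)$ minimizes among steady states.

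The closed loop can even leave $\mc R$. Take one prosumer with zero battery capacity, $\beta>0$, and $\zeta\in[-1,1]$. Let $e^{\mathrm{ref}}$ equal the upper consumption limit, and let the lower limits on consumption and load be slack there. Then $\zeta$ can only decrease, $\bar x=0$, and $\mc R=\{x\in\mc X\mid\zeta\ge0\}$.

The plan from $0$ cuts consumption at some step, since a cut at the last step saves money and incurs no shift cost. Suppose the first cut came after step $0$. Moving $\epsilon$ of it to step $0$ would save order $\epsilon$ of the strictly convex energy cost and add only $O(\epsilon^2)$ of shift cost. Hence $\zeta_1<0$ for every $N$, and the state never returns to $\mc R$. A proof of Theorem~\ref{thm} can therefore rely neither on invariance of $\mc R$ nor on local controllability.

\section{Conclusion}
For symmetric prices and constant parameters, practical stability of the RHG of \cite{hall2022} follows from two elementary bounds on its value function. We have not optimized the rates in \eqref{eq:main}. The argument uses the potential and does not address asymmetric prices.

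\appendix

\subsection{Proof of Proposition~\ref{prop:form}}\label{app:form}
The convex function
\begin{equation}\label{eq:pot}
\begin{split}
\hat\ell={}&\tfrac{\rho_1}2L^2+\rho_2L\\
&+\sum_v\big(\tfrac{\rho_1}2(l^v)^2+\gamma_1^v(\zeta^v)^2+\gamma_2^v(q^v)^2\big)
\end{split}
\end{equation}
has the same gradient in $(x^v,u^v)$ as $\ell^v$. The v-GNEs of the dynamic and steady-state games are therefore the minimizers of $\sum_k\hat\ell$ and of $\hat\ell$ on the respective compact feasible sets. At a steady state $e^v=e^{v,\mathrm{ref}}$, and $\hat\ell$ is strictly convex in the remaining variables. Thus $(\bar x,\bar u)$ exists and is unique.

Translate it to $0$, and divide $q^v$ by $\beta^v$ whenever $\beta^v>0$. This gives (i). By (L), there is a $\lambda$ such that
\[
\hat\ell(x,u)-\hat\ell(0,0)+\lambda^\top(x-Ax-Bu)=:f(x)+h(u)
\]
is nonnegative on $\mc X\times U$, where $f(0)=h(0)=0$. Hence $0$ minimizes $h$ on $U$ and each $f_i$ on $\mc X_i$. The linear part of $f_i$ is then nonnegative on $\mc X_i$, which gives $f_i(y)\ge\mu y^2$. Along a trajectory, the terms in $\lambda$ sum to $\lambda^\top(x_0-x_n)$, and (ii) follows. Finally, $e^v$, $s^v$, $l^v$, and $L$ are group sums up to constants, which gives (iii).\hfill$\blacksquare$

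\subsection{Proof of Proposition~\ref{prop:bounds}}\label{app:bounds}
(i): It suffices to reach a state with $\Pi x=0$ in a uniformly bounded number of steps. From there the zero input gives geometric decay, and hence bounded total cost.

Take an admissible trajectory $x_k\to0$. By \eqref{eq:mono}, $EAx_k$ increases to $0$. Together with \eqref{eq:proj}, this gives, for $k\ge1$,
\[
E\Pi x_k\le E(\Pi-A)x_k\le(1-a)^{-1}EA(x_k-x_{k-1}).
\]
The right-hand sides are nonnegative, and their sum has entries at most $c$. For every $T$, there is thus a $k\le T$ such that all entries of $E\Pi x_k$ are at most $c/T$. Writing $y=Ax_k+Bu$, consider the linear inequalities in $u$
\[
u\in\cone U,\quad y\in\cone\mc X,\quad \Pi y\in\mc X,\quad E\Pi y\le0 .
\]
They are solvable, since $-Ax_k\in\mc D$ provides a $u\in\cone U$ with $y\in(I-A)\cone\mc X$. The point $u=0$ can violate only the last one, so (H) gives a solution with $\|u\|\le c/T$. For a fixed large $T$ we have $u\in U$. We also have $y\in\mc X$, because each leaky $y_i$ lies in $\cone\mc X_i$ and within $c/T$ of $a_i\mc X_i$.

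Now $-\Pi y\in\mc D$, so $-\Pi y/T'=Bu'-(I-A)w$ with $u'\in U$, $w\in\mc X$, and a fixed large integer $T'$. Under the constant input $u'$, the dynamics read $x^+=Ax+(I-A)w-\Pi y/T'$. Started at $y$, they remain in $\mc X$ for $T'$ steps and end with $\Pi x=0$.

\smallskip
(ii): We let the planner add or remove energy at a price, and show that this option is never used.

\textit{1. Static prices.} Let $x_0\in\mc B$, and let $\xi$ attain $\Phi(x_0)$. Since $\mu\|\xi\|^2\le f(x_0)$, the vector $\xi-Ax_0\in\mc D$ is short when $r$ is small. It then equals $B\hat u-(I-A)w$ with $\hat u\in U$ and $w\in\mc X$, so
\begin{equation}\label{eq:onestep}
\hat x:=Ax_0+B\hat u=\xi+(I-A)w\in\mc X,\quad \Pi\hat x=\xi .
\end{equation}
By (L), $\xi$ minimizes $f(y)-\nu^\top y$ over $\Pi\mc X$ for some $\nu$ with $\nu^\top\mc D\ge0$ and $\nu^\top(\xi-Ax_0)=0$. The latter product is the sum of the nonnegative terms $\nu^\top B\hat u$ and $-\nu_i(1-a_i)w_i$, so each of them vanishes. Let $\varphi_i(p)$ be the minimizer of $f_i(y)-py$ over $\mc X_i$, a nondecreasing function of $p$. We have shown:
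\begin{enumerate}
\item[(a)] $\nu^\top Bu\ge0=\nu^\top B\hat u$ for all $u\in U$;
\item[(b)] $\hat x_i=\varphi_i(\nu_i)$ for lossless $i$;
\item[(c)] $\nu_iy\le0=\nu_i\hat x_i$ for leaky $i$ and all $y\in\mc X_i$.
\end{enumerate}

\textit{2. Relaxation.} Let $K>0$ bound all $|\lambda_i|$, all $|f_i'|$ on $\mc X_i$, and $\|\nabla h\|_1$ on $U$. Put $\tau=(m+3)K/(1-a)$. In \eqref{eq:V}, allow $x_k=Ax_{k-1}+Bu_{k-1}-\sigma_k$ for $1\le k\le n$, at the extra cost $(n-k)\nu^\top\sigma_k+\tau\|\sigma_k\|_1$. A minimizer exists by compactness. By (L), there are multipliers $p_k=(n-k)\nu+\pi_k$ such that
\begin{itemize}
\item $u_{k-1}$ minimizes $h(u)+p_k^\top Bu$ over $U$;
\item $x_{k,i}=\varphi_i(p_{k,i}-a_ip_{k+1,i})$ for $1\le k<n$, and $x_n$ maximizes $(p_n-\lambda)^\top x$ over $\mc X$;
\item $|\pi_{k,i}|\le\tau$, with $\pi_{k,i}=\tau\operatorname{sign}\sigma_{k,i}$ if $\sigma_{k,i}\ne0$.
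\end{itemize}
Choose $\theta\in\{\tau-K,\dots,\tau-(m+1)K\}$ so that none of the $m$ entries of $\pi_1$ lies in $(\theta,\theta+K]$. Note that $\theta-a\tau>K$. For the sets $H_k=\{i\mid\pi_{k,i}>\theta\}$, Steps 3 and 4 prove
\begin{equation}\label{eq:cut}
\begin{split}
\sum_{k=1}^n(Bu_{k-1})(H_k)&\le(B\hat u)(H_1)\\
&\le\sum_{k=1}^n(x_k-Ax_{k-1})(H_k).
\end{split}
\end{equation}

\textit{3. First inequality.} Fix $k$ and put $u=u_{k-1}$. Put $u'=\hat u$ if $k=1$, and $u'=0$ otherwise. It suffices to show $u(H)\le u'(H)$ for $H=\{i\in H_k\mid B_{ii}=1\}$.

Match the positive entries of $u-u'$ against the negative ones, first within each prosumer and then across prosumers, until the remainder has one sign. This writes $u-u'$ as a positive combination of vectors $\mathbf e_i-\mathbf e_j$ and $\pm\mathbf e_i$, with no cancellation in any group sum. If $u(H)>u'(H)$, one of these vectors is $\omega=\mathbf e_i$ or $\omega=\mathbf e_i-\mathbf e_j$ with $i\in H$ and $j\notin H$.

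Every nonzero group sum of $\omega$ has the sign of the same group sum of $u-u'$. By Proposition~\ref{prop:form}(iii), $u-\epsilon\omega$ and $u'+\epsilon\omega$ lie in $U$ for small $\epsilon>0$, and $\nabla h(u)^\top\omega\ge\nabla h(u')^\top\omega$. Now (a) gives $\nu^\top B\omega\ge0$, and optimality of $u$ gives
\[
\pi_{k,i}-\theta\le\pi_k^\top B\omega\le p_k^\top B\omega\le-\nabla h(u')^\top\omega .
\]
For $k>1$, the right side is at most $0$, since $0$ minimizes $h$. This contradicts $i\in H_k$. For $k=1$, it is at most $K$, which contradicts the choice of $\theta$.

\textit{4. Second inequality.} Fix $i$, and omit it from $x,\hat x,\nu,\pi$. Over a maximal run $b\le k\le b'$ of times with $i\in H_k$, the terms $x_k-a_ix_{k-1}$ sum to
\[
x_{b'}-a_ix_{b-1}+(1-a_i)\textstyle\sum_{k=b}^{b'-1}x_k .
\]
We need this to be at least $\hat x-a_ix_0$ if $b=1$, and at least $0$ if $b>1$. If $b'=n$, then $x_{b'}=\max\mc X_i$, because $\pi_n>K$. For $1\le k<n$, we have $x_k=\varphi_i(\psi_k)$, where
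\[
\psi_k=\pi_k-a_i\pi_{k+1}+\big(a_i+(1-a_i)(n-k)\big)\nu .
\]
Each of the following three cases gives the required bound.
\begin{itemize}
\item \emph{Lossless.} We have $\psi_{b'}>\nu$ if $b'<n$, and $\psi_{b-1}<\nu$ if $b>1$. By (b), $x_{b'}\ge\hat x$, and $x_{b-1}\le\hat x$ if $b>1$.
\item \emph{Leaky, $\nu\ge0$.} On the run, $\psi_k>\theta-a\tau>K$ for $k<n$. Thus $x_k=\max\mc X_i\ge0$ throughout the run.
\item \emph{Leaky, $\nu<0$.} By (c), all $x_k\ge0=\hat x$. If $b>1$, then $x_{b'}\ge x_{b-1}$. Indeed, either $b'=n$ or
\[
\psi_{b-1}\le(1-a_i)\theta+\big(a_i+(1-a_i)(n-b')\big)\nu\le\psi_{b'} .
\]
\end{itemize}

\textit{5. Conclusion.} By \eqref{eq:cut}, $\sum_k\sigma_k(H_k)\le0$. The set $H_k$ contains every $i$ with $\sigma_{k,i}>0$ and none with $\sigma_{k,i}<0$. Hence $\sigma\le0$. Proposition~\ref{prop:form}(i)--(iii) and (a)--(c) are preserved when all variables and prices change sign, so also $\sigma\ge0$.

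The $p_k$ are therefore multipliers for \eqref{eq:V} itself. By weak duality, $\nabla f(x_0)+Ap_1$ is a subgradient of the convex function $V_n$ at $x_0$, and $(n-1)A\nu$ is a subgradient of $(n-1)\Phi$ there. Their difference $\nabla f(x_0)+A\pi_1$ has norm at most $c$. On any segment in $\mc B$, both functions are convex and subdifferentiable up to the endpoints, hence absolutely continuous. Their slopes differ by at most $c$ almost everywhere, and integration gives (ii).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}
We use the coordinates of Proposition~\ref{prop:form}, which affects only the constant $c$. Since $0\in U$ and $A\mc X\subseteq\mc X$, problem \eqref{eq:V} has a solution at every state in $\mc X$. This proves recursive feasibility. From now on, $N$ exceeds a threshold that depends only on the model data.

\textit{1. Descent.} Suppose $V_N(x_t)\le\sqrt N$, and let $z_0,\dots,z_N$ be the states planned at time $t$. As $\mu\sum_{k<N}\|z_k\|^2\le\sqrt N+c$, some $1\le j<N$ has $\|z_j\|\le cN^{-1/4}\le r$. Put $n=N-j$. Waiting one step at the origin shows $V_{n+1}(0)\le V_n(0)$. Proposition~\ref{prop:bounds}(ii) and $0\le\Phi\le f$ then give $V_{n+1}(z_j)\le V_n(z_j)+c\|z_j\|$. Following the plan from $z_1=x_{t+1}$ to $z_j$ and continuing optimally, we obtain
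\begin{equation}\label{eq:descent}
V_N(x_{t+1})\le V_N(x_t)-\mu\|x_t\|^2+\tfrac\mu2\delta^2,
\end{equation}
with $\delta=c_1N^{-1/8}$. Since $\Phi(x_{t+1})\ge\Phi(x_t)$, the same inequality holds for $G_N$.

\textit{2. Drift.} We claim that, for some fixed $r'\in(0,r]$, the conditions $\|x_t\|,\|x_{t+1}\|\le r'$ imply
\begin{equation}\label{eq:drift}
(N-2)\big(\Phi(x_{t+1})-\Phi(x_t)\big)\le c\,d_t,
\end{equation}
where $d_t=\mathbf 1^\top EA(x_{t+1}-x_t)$. Let $\xi$ attain $\Phi(x_t)$, and consider the linear inequalities in $u$
\[
u\in U,\quad y:=Ax_t+Bu\in\mc X,\quad EAy\le E\xi .
\]
They are solvable by \eqref{eq:onestep} and \eqref{eq:proj}. Since $E\xi\ge EAx_t$, the input $u_t$ violates them by at most $d_t$. By (H), some solution has $\|u-u_t\|\le c\,d_t$. It satisfies $\Phi(y)\le f(\xi)=\Phi(x_t)$, and $y\in\mc B$ if $r'$ is small. Optimality of $u_t$ gives
\[
h(u_t)+V_{N-1}(x_{t+1})\le h(u)+V_{N-1}(y).
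\]
As $h$ and $G_{N-1}$ are $c$-Lipschitz on $U$ and $\mc B$, \eqref{eq:drift} follows.

\textit{3. Approach.} Let $x_0\in\mc R$, so that $V_N(x_0)\le c$. Call $t$ a \emph{visit} if $\|x_t\|\le\delta$. Before the first visit $t_0$, \eqref{eq:descent} lowers $V_N$ and $G_N$ by at least $\frac\mu2\|x_t\|^2>\frac\mu2\delta^2$ per step. By \eqref{eq:lower}, $t_0$ is finite, $|G_N(x_t)|\le c$ for $t\le t_0$, and $N\Phi(x_{t_0})\le c$. For $t<t_0$,
\[
S_t:=\sum_{k=t}^{t_0-1}\|x_k\|^2\le\tfrac2\mu\big(G_N(x_t)-G_N(x_{t_0})\big)\le c_2\|x_t\| .
\]
The last bound uses $|G_N|\le c$ if $x_t\notin\mc B$. Otherwise it uses the Lipschitz property and $\|x_{t_0}\|\le\|x_t\|$. For $t+1<t_0$, it follows that
\[
\frac1{S_{t+1}}-\frac1{S_t}\ge\frac{\|x_t\|^2}{S_t^2}\ge\frac1{c_2^2}.
\]
Summing gives $\|x_t\|^2\le S_t\le c_2^2\|x_0\|/(c_2+t\|x_0\|)$. This proves \eqref{eq:main} for $t<t_0$.

\textit{4. Confinement.} We show that $\|x_t\|\le c_3\sqrt\delta$ for all $t\ge t_0$, by induction over the visits. The bound holds at $t_0$. Suppose it holds from $t_0$ up to a visit $t_1$. As $c_3\sqrt\delta\le r'$ for large $N$, we may sum \eqref{eq:drift} over $t_0\le t<t_1$. The $d_t$ telescope, so $N\Phi(x_{t_1})\le c$. Since $G_N(0)\le0$, Proposition~\ref{prop:bounds}(ii) gives $V_N(x_{t_1})\le c$. These constants do not depend on $t_1$.

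By \eqref{eq:descent}, $V_N$ rises by at most $\frac\mu2\delta^2$ at time $t_1$ and then falls as in Step 3. It thus stays below $\sqrt N$ until the next visit $t_2$, which is finite. Summing \eqref{eq:descent} for $G_N$ yields
\[
\tfrac\mu2\sum_{t_1<t<t_2}\|x_t\|^2\le G_N(x_{t_1})-G_N(x_{t_2})+\tfrac\mu2\delta^2\le\tfrac\mu2c_3^2\delta ,
\]
where $c_3\ge1$ is determined by $\mu$ and the Lipschitz constant alone. This completes the induction. Since $\sqrt\delta=\sqrt{c_1}\,N^{-1/16}$, \eqref{eq:main} also holds for $t\ge t_0$.\hfill$\blacksquare$

\end{document}
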